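\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\JJ}{\mathcal{J}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{A Jordan Canonical Form for Dual Quaternion Matrices\\
with Finitely Many Fractional Eigenvalues}
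\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-Hermitian dual complex or dual quaternion matrix can have no eigenvalue or
infinitely many, and Jordan forms have been known only in special cases. We allow
eigenvalues to contain fractional powers of the dual unit, so that every square
matrix has one. We prove that a matrix is similar to a direct sum of explicit Jordan
blocks if and only if it has finitely many such fractional eigenvalues, and that this
form is unique. The condition holds for every standard part and almost every dual
part, and for rational data it can be tested in polynomial time. It also holds exactly
when the eigenvalues of $A_s+tA_d+O(t^2)$ are determined up to $o(t)$. They are then
determined up to $O(t^{1+1/m})$, where $m$ is the order of the largest block, and this
exponent is sharp. An arbitrary matrix splits uniquely into a Jordan part and a part
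whose eigenvalues come in infinite families. Classifying the second part contains the
matrix pair problem. Finally, in exact arithmetic and from almost every start, a block
power method converges linearly to dominant fractional eigenvalues, assuming only a
gap between the moduli of eigenvalues of the standard part.
\end{abstract}

\section{Introduction}

A unit dual quaternion records the position and attitude of a rigid body, and a dual
quaternion matrix (DQM) can describe a network of such bodies. In formation control the
network is usually directed, so the matrix is not Hermitian \cite{QCO,YQC}.

For Hermitian DQMs the spectral theory is close to the classical one. There are $n$
eigenvalues and a unitary diagonalization \cite{QL}, and the power method finds a
strict dominant eigenvalue \cite{CQ}. Without the Hermitian property, two basic tools
are lost. Even a dual complex matrix (DCM) may have no eigenvalue or infinitely many
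\cite{QC}, and no Jordan canonical form is available. Yang, Qi and Cui \cite{YQC}
identified these two obstacles in their analysis of the power method. They introduced a
block diagonal Jordan-like form that separates the distinct eigenvalues of the standard
part, and they proved linear convergence when the dominant block is a scalar matrix of
a suitable kind. The dual parts of their blocks are in general left unreduced, and the
form is not unique.

Canonical forms are known in special cases. Qi and Cui \cite{QC} treated DCMs whose
standard part is diagonalizable or is one Jordan block. Trishin \cite{Tr} treated one
Jordan block and the orders $2$ and $3$. Over local rings of length two, similarity
classes have been listed for $n\le4$ by Prasad, Singla and Spallone \cite{PSS} and for
$n=5$ by Mukherjee, Sachdeva and Varghese \cite{MSV}, together with some families that
have a single nontrivial Jordan block. A complete list for all $n$ is not to be
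expected. Nagornyi showed that over $\mathbb Z/p^2\mathbb Z$ the problem contains the
classification of matrix pairs up to simultaneous similarity \cite{Na,PSS}. The question
is therefore which dual matrices of arbitrary order have a Jordan form.

In this paper we answer this question by linking the two obstacles. Missing eigenvalues
reappear once fractional powers of $\epsilon$ are admitted. For instance,
$\left(\begin{smallmatrix}1&1\\ \epsilon&1\end{smallmatrix}\right)$ has no dual complex
eigenvalue, but it has the fractional eigenvalues $1\pm\epsilon^{1/2}$. We attach Jordan
blocks to such eigenvalues and show that \emph{a DCM or DQM has a Jordan form if and only
if it has finitely many fractional eigenvalues} (Theorem~\ref{thm:main}). More generally,
every matrix splits uniquely as $\hat J\oplus\hat W$. Here $\hat J$ is a Jordan matrix, and
$\hat W$ carries the eigenvalues whose coefficient of $\epsilon$ can take infinitely many
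values. An ordinary Jordan block of order at least two with zero dual part belongs to
$\hat W$. We do not classify $\hat W$; we show that doing so contains the matrix pair
problem.

The matrices that have a Jordan form can also be described without fractional powers.
They are those for which $A_s$ and $A_d$ determine the eigenvalues of $A_s+tA_d+O(t^2)$ up
to $o(t)$. For DCMs, they are also those whose similarity class has only finitely many
classes in its closure, a property that all complex matrices have. The closed classes
are those of the direct sums of the shortest blocks (Theorem~\ref{thm:closure}).

Several ingredients come from other fields. Fractional expansions of perturbed
eigenvalues are classical. Lidskii's theorem gives their leading terms under a genericity
condition \cite{Li,MBO}, the generic case is studied further in \cite{BM}, and some
nongeneric cases are solved in \cite{ABG}. Our blocks are the analogue, for similarity, of
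the Hukuhara--Turrittin--Levelt forms of differential systems \cite{BV}. Truncations of
those forms without fractional powers appear, for example, in \cite{Hi}. The weights and
the averaging in Lemma~\ref{lem:remove} follow a technique from the representation theory
of $p$-adic groups \cite{Ho,BK}, and the families of invariant lattices in
Lemma~\ref{lem:degenerate} are those of \cite{KL}. To our knowledge, the splitting
theorem and the characterizations above are new. The main step is to show that the
spectral projector of an isolated fractional eigenvalue grows more slowly than $1/t$.
Suitable sums of such projectors are then analytic, and they produce the Jordan basis.

Section~2 introduces fractional eigenvalues. Section~3 proves the canonical form, and
Section~4 determines its scope. Section~5 gives the block power method, and Section~6
contains examples.

\section{Preliminaries}

As in \cite{YQC}, the symbols $\C$, $\mathbb Q$, $\mathbb{DC}$ and $\mathbb{DQ}$ stand for
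the complex numbers, quaternions, dual complex numbers and dual quaternions. A dual matrix
is written $\hat A=A_s+A_d\epsilon$, with $\epsilon^2=0$. We write $N_r$ for the upper
triangular nilpotent Jordan block of order $r$, and $[X,Y]=XY-YX$.

\subsection{Similarity and the dual complex adjoint matrix}

Two DCMs (DQMs) are similar, $\hat A\sim\hat B$, if $\hat B=\hat P^{-1}\hat A\hat P$ for a
DCM (DQM) $\hat P$. A DCM of order $n$ makes $\mathbb{DC}^n$ a finite-dimensional module
over $\mathbb{DC}[x]$. Its direct summands are free over the local ring $\mathbb{DC}$. By
the Krull--Schmidt theorem, every square DCM is therefore similar to a direct sum of
indecomposable DCMs, which are unique up to order and similarity.

Write a DQM as $\hat A=\hat A_1+\hat A_2\jj$ with DCMs $\hat A_1,\hat A_2$, and put
\[
\JJ(\hat A)=\begin{pmatrix}\hat A_1&\hat A_2\\
-\overline{\hat A_2}&\overline{\hat A_1}\end{pmatrix},
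\qquad
\Omega=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\]
The matrix $\JJ(\hat A)$ is the dual complex adjoint matrix; see \cite[Section~2.3]{YQC}.
The map $\JJ$ is injective and preserves sums and products. Its image consists of the DCMs
$\hat X$ with $\hat X\Omega=\Omega\overline{\hat X}$. The following fact is standard.

\begin{lemma}\label{lem:adjoint}
Two DQMs $\hat A$ and $\hat B$ are similar if and only if $\JJ(\hat A)\sim\JJ(\hat B)$.
\end{lemma}
\begin{proof}
Only sufficiency needs proof. The solutions of $\JJ(\hat A)\hat X=\hat X\JJ(\hat B)$ form a
complex vector space that is invariant under the antilinear involution
$\hat X\mapsto\Omega\overline{\hat X}\Omega^{-1}$. This space is the complexification of
its set of fixed points. The polynomial $\det X_s$ is not identically zero on the space,
so it is nonzero at some fixed point. That point is the adjoint of an invertible DQM.
\end{proof}

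\subsection{Puiseux series}

Let $\OO$ be the ring of convergent complex power series in $t$, and let $\K$ be its field
of fractions. The field $\PP=\bigcup_e\K(t^{1/e})$ of convergent Puiseux series is
algebraically closed, and $\K(t^{1/e})$ is its only subfield of degree $e$ over $\K$. We
regard its elements as functions of small $t>0$. The order $v(z)$ is the least exponent in
$z$. For a matrix, $v(X)$ is the least order of an entry. Thus $v(X)\ge\nu$ means
$X=O(t^\nu)$.

The automorphism $\sigma:t^\nu\mapsto\exp(2\pi\ii\nu)t^\nu$ preserves $v$ and has fixed
field $\K$. Hence
\begin{equation}\label{eq:integral}
\sigma(X)=X\ \text{ and }\ v(X)>-1\quad\Longrightarrow\quad X\text{ has entries in }\OO .
\end{equation}

The \emph{head} $\tau(z)$ of $z=\sum_{\nu\ge0}c_\nu t^\nu$ is the finite sum
$\sum_{0\le\nu\le1}c_\nu t^\nu$. The \emph{index} of a head $\theta$ is the least $e\ge1$
such that $\theta=h(u)$ with $u=t^{1/e}$ and $h$ a polynomial. With
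$\zeta=\exp(2\pi\ii/e)$, the \emph{branches} of $\theta$ are
\[
\theta_a=\sigma^a(\theta)=h(\zeta^au),\qquad a=0,\dots,e-1 .
\]
They are distinct because $e$ is minimal, and they all have the same coefficient of $t$.
Therefore
\begin{equation}\label{eq:branches}
v(\theta_a-\theta_b)\le1-1/e\qquad(a\ne b).
\end{equation}

\subsection{Fractional eigenvalues}

A \emph{fractional dual complex number} (\emph{quaternion}) is a finite sum
$\sum_{0\le\nu<2}c_\nu\epsilon^\nu$ with rational exponents and complex (quaternion)
coefficients. The powers of $\epsilon$ are central, exponents add, and $\epsilon^\nu=0$ for
$\nu\ge2$. A vector is appreciable if its coefficient of $\epsilon^0$ is nonzero. We write
heads with either $t$ or $\epsilon$.

\begin{definition}
A head $\theta$ is a \emph{fractional eigenvalue} of a DCM (DQM) $\hat A$ if
\begin{equation}\label{eq:eig}
\hat A\vx=\vx z
\end{equation}
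for an appreciable fractional dual complex (quaternion) vector $\vx$ and a fractional dual
complex number $z$ with head $\theta$. The set of fractional eigenvalues is
$\Lambda(\hat A)$. An element $\theta\in\Lambda(\hat A)$ is \emph{free} if
$\theta+c\epsilon\in\Lambda(\hat A)$ for infinitely many $c\in\C$, and \emph{isolated}
otherwise.
\end{definition}

As with ordinary dual eigenvalues, terms are recorded only up to $\epsilon^1$. For example,
all $z=\pm\epsilon^{1/2}+c\epsilon^{3/2}$ satisfy \eqref{eq:eig} for
$\left(\begin{smallmatrix}0&1\\ \epsilon&0\end{smallmatrix}\right)$, and they give two
fractional eigenvalues.

The set $\Lambda(\hat A)$ contains every dual complex eigenvalue. It is invariant under
similarity and under $\sigma$, and
$\Lambda(\hat A\oplus\hat B)=\Lambda(\hat A)\cup\Lambda(\hat B)$. For a DQM,
\eqref{eq:eig} is equivalent to either column of
$\JJ(\hat A)\JJ(\vx)=\JJ(\vx)\diag(z,\bar z)$. So $\Lambda(\hat A)=\Lambda(\JJ(\hat A))$,
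and this set is closed under complex conjugation.

A \emph{curve through} a DCM (DQM) $\hat A$ is any complex (quaternion) matrix function
$A_s+tA_d+O(t^2)$ of small $t>0$. The eigenvalues of a quaternion curve are understood to
be the $2n$ eigenvalues of its complex adjoint. A \emph{lift} of a DCM is a curve $A$ with
entries in $\OO$. Its eigenvalues $\lambda_1,\dots,\lambda_n$ lie in $\PP$ and have
nonnegative order. We write $\Sigma(A)$ for the multiset of their heads.

With $\epsilon$ replaced by $t$, and with $A=A_s+tA_d$ or any lift, \eqref{eq:eig} says that
\begin{equation}\label{eq:residual}
v(\vx)=0,\qquad v(A\vx-\vx z)\ge2 .
\end{equation}
If \eqref{eq:residual} holds and $v(x_i)=0$, then $z$ is an exact eigenvalue of the curve
\begin{equation}\label{eq:curve}
A-(A\vx-\vx z)\,x_i^{-1}\ve_i^\top .
\end{equation}

\section{The Jordan canonical form}

Let $\Pi=\Pi_e$ be the $e\times e$ matrix
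\[
\Pi=\begin{pmatrix}0&1&&\\&\ddots&\ddots&\\&&0&1\\t&&&0\end{pmatrix},
\qquad \Pi^e=tI_e,\qquad \Pi_1=(t).
\]
It represents multiplication by $u=t^{1/e}$ in the basis $u^{e-1},\dots,u,1$.

\begin{definition}
Let $\theta=h(u)$ be a head of index $e$, and let $r\ge1$. The \emph{Jordan block}
$\hat J_r(\theta)$ is the DCM of order $er$ obtained by setting $t=\epsilon$ in
\[
J_r(\theta)=I_r\otimes h(\Pi)+tN_r\otimes I_e=
\begin{pmatrix}h(\Pi)&tI_e&&\\&\ddots&\ddots&\\&&h(\Pi)&tI_e\\&&&h(\Pi)\end{pmatrix}.
\]
A \emph{Jordan matrix} $\hat J$ is a direct sum of Jordan blocks, and $J$ denotes the
corresponding sum of the lifts $J_r(\theta)$.
\end{definition}

The eigenvalues of $J_r(\theta)$ are the branches of $\theta$, each repeated $r$ times.
Conjugation by $\diag(1,\zeta,\dots,\zeta^{e-1})$ takes $\Pi$ to $\zeta\Pi$, so all branches
give similar blocks. The blocks with $e=1$ are those found in \cite{QC} for diagonalizable
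standard parts.

\begin{theorem}[Jordan canonical form]\label{thm:main}
Let $\hat A$ be a square DCM or DQM. In the second case, Jordan matrices are regarded as
DQMs.
\begin{enumerate}
\item[\textup{(i)}] The set $\Lambda(\hat A)$ is not empty, and
$\hat A\sim\hat J\oplus\hat W$, where $\hat J$ is a Jordan matrix, $\Lambda(\hat J)$ is the
set of isolated eigenvalues of $\hat A$, and $\Lambda(\hat W)$ is the set of free ones. One
of the summands may be absent. The matrix $\hat W$ is unique up to similarity. The matrix
$\hat J$ is unique up to permuting the blocks and replacing $\theta$ in a block by a branch
of $\theta$ or, for DQMs, of $\bar\theta$.
\item[\textup{(ii)}] The following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] $\hat A$ is similar to a Jordan matrix;
\item[\textup{(b)}] $\Lambda(\hat A)$ is finite;
\item[\textup{(c)}] $\hat A$ has no free eigenvalue;
\item[\textup{(d)}] the eigenvalues of any two curves through $\hat A$ can be matched with
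error $o(t)$.
\end{enumerate}
\item[\textup{(iii)}] If $\hat A\sim\hat J$ and the largest block of $\hat J$ has order $m$,
then the eigenvalues of every curve through $\hat A$ can be matched with those of $J$ with
error $O(t^{1+1/m})$. The exponent cannot be increased.
\end{enumerate}
\end{theorem}

In particular, a DCM of order $n$ that satisfies (b) has exactly $n$ fractional eigenvalues,
counted as in $\Sigma(J)$. Its ordinary dual complex eigenvalues are those of index one.

We prove the theorem for DCMs in Sections 3.1--3.3 and for DQMs in Section 3.4.

\subsection{Existence of eigenvalues and their projectors}

Let $A$ be a lift of a DCM $\hat A$. Put $p(z)=\det(zI-A)$, $Q(z)=\adj(zI-A)$ and
$R(z)=Q(z)/p(z)$. For a head $\theta$ and an indeterminate $c$, write
\begin{equation}\label{eq:initial}
p(\theta+ct)=t^\alpha\bigl(f(c)+o(1)\bigr),\qquad
Q(\theta+ct)=t^\beta\bigl(G(c)+o(1)\bigr).
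\end{equation}
Here $f\in\C[c]$ and $G\in\C[c]^{n\times n}$ are nonzero, and the remainders are polynomials
in $c$ whose coefficients have positive order. We call $t^\alpha f$ the \emph{initial form}
of $A$ at $\theta$.

The initial form is the product of the lowest terms of the factors $\theta+ct-\lambda_i$.
This term is $t(c-c_i)$ if $\tau(\lambda_i)=\theta+c_it$ for some $c_i\in\C$. Otherwise it
is the leading term of $\theta-\tau(\lambda_i)$. So the multiplicity of $c_0$ as a root of
$f$ is the multiplicity of $\theta+c_0t$ in $\Sigma(A)$, and
\begin{equation}\label{eq:determine}
\Sigma(A)\text{ and the family of all initial forms of $A$ determine each other.}
\end{equation}

\begin{lemma}\label{lem:dichotomy}
Every element of $\Sigma(A)$ lies in $\Lambda(\hat A)$. An element
$\theta\in\Lambda(\hat A)$ is isolated if and only if $\beta-\alpha>-2$, and in that case
$\theta\in\Sigma(A)$.
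\end{lemma}
\begin{proof}
Let $z\in\PP$ with $v(z)\ge0$. If $p(z)=0$, a scaled eigenvector solves
\eqref{eq:residual}. This proves the first claim. If $p(z)\ne0$, then \eqref{eq:residual}
is solvable exactly when $v(R(z))\le-2$. Indeed, a solution gives $0=v(\vx)\ge v(R(z))+2$.
For the converse, scale a column of $R(z)$ of least order.

Suppose that $\beta-\alpha\le-2$. For all but finitely many $c\in\C$ we have
$v(R(\theta+ct))=\beta-\alpha$, so $\theta$ is free. Suppose instead that
$\beta-\alpha>-2$. If $f(c_0)\ne0$ and $\tau(z)=\theta+c_0t$, then $v(p(z))=\alpha$ and
$v(Q(z))\ge\beta$, so \eqref{eq:residual} has no solution. Thus
$\theta+c_0t\in\Lambda(\hat A)$ only for roots $c_0$ of $f$. It follows that $\theta$ is
isolated and that $f(0)=0$.
\end{proof}

\begin{lemma}\label{lem:projector}
Let $\theta$ be an isolated eigenvalue. Let $P\in\PP^{n\times n}$ be the spectral projector
of $A$ for the eigenvalues with head $\theta$. Then
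\[
v(P)>-1\qquad\text{and}\qquad v\bigl(t^{-1}(A-\theta I)P\bigr)>-1 .
\]
\end{lemma}
\begin{proof}
Choose $\delta>0$ such that $f$ has no root with $0<|c|\le\delta$. For small $t>0$, the
circle $|z-\theta(t)|=\delta t$ encloses exactly the eigenvalues with head $\theta$. By
\eqref{eq:initial}, $R(z)=O(t^{\beta-\alpha})$ uniformly on this circle. For $k=0,1$, the
Riesz integral gives
\[
t^{-k}(A-\theta I)^kP=\frac{t}{2\pi\ii}\oint_{|c|=\delta}c^kR(\theta+ct)\,dc
=O(t^{1+\beta-\alpha}).
\]
By Lemma~\ref{lem:dichotomy}, $1+\beta-\alpha>-1$.
\end{proof}

\subsection{Two properties of Jordan blocks}

Put $D=\diag(1,u,\dots,u^{e-1})$ and $V=DF$, where $F=(\zeta^{ab})_{a,b=0}^{e-1}$. Then
\begin{equation}\label{eq:V}
V^{-1}\Pi V=\diag(u,\zeta u,\dots,\zeta^{e-1}u),\qquad v(V)=0,\qquad v(V^{-1})=-1+1/e .
\end{equation}

\begin{lemma}\label{lem:block}
Let $\hat J$ be a Jordan matrix, regarded as a DCM, whose largest block $\hat J_r(\theta)$
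has order $m$. The eigenvalues of every curve through $\hat J$ can be matched with those of
$J$ with error $O(t^{1+1/m})$, and some curve has the eigenvalue $\theta+t^{1+1/m}$.
Moreover, $\Lambda(\hat J)$ is the set of eigenvalues of $J$.
\end{lemma}
\begin{proof}
For the block $J_r(\theta)$, with $m=er$, let
$T=\diag(1,t^{1/m},\dots,t^{(r-1)/m})\otimes V$. Then $v(T)=0$, $v(T^{-1})=-1+1/m$, and
\[
T^{-1}J_r(\theta)T=I_r\otimes\diag(\theta_0,\dots,\theta_{e-1})+t^{1+1/m}N_r\otimes I_e .
\]
Treat each of the other blocks in the same way, using its own order. Every curve
$J+O(t^2)$ then becomes the diagonal matrix of the eigenvalues of $J$ plus $O(t^{1+1/m})$.
Gershgorin's theorem gives the matching. Together with \eqref{eq:curve} and
Lemma~\ref{lem:dichotomy}, this also identifies $\Lambda(\hat J)$.

Let $z=\theta+t^{1+1/m}$. By \eqref{eq:V}, the top right entry of $(zI-J_r(\theta))^{-1}$ is
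\[
\frac{t^{r-1}}{e}\sum_{a=0}^{e-1}(z-\theta_a)^{-r}(\zeta^au)^{1-e}.
\]
The contribution of $a=0$ has order $r-1-r(1+1/m)-1+1/e=-2$. By \eqref{eq:branches}, the
others have larger order. So \eqref{eq:residual} is solvable, and \eqref{eq:curve} is the
required curve.
\end{proof}

The next lemma removes terms that correspond to exponents strictly between $1$ and $2$.
These terms do not vanish modulo $t^2$, so a similarity is needed.

\begin{lemma}\label{lem:remove}
Let $\theta=h(u)$ have index $e$, and let $\sum_{j\ge0}K_ju^j$ be a convergent series with
$K_j\in\C^{\mu\times\mu}$. Then
\[
I_\mu\otimes h(\Pi)+t\sum_{j\ge0}K_j\otimes\Pi^j
\qquad\text{and}\qquad
B=I_\mu\otimes h(\Pi)+tK_0\otimes I_e
\]
are lifts of similar DCMs.
\end{lemma}
\begin{proof}
Put $U=I_\mu\otimes\Pi$. For $X\in\K^{\mu e\times\mu e}$, define the weight
\[
w(X)=v\bigl((I_\mu\otimes V)^{-1}X(I_\mu\otimes V)\bigr)
=v\bigl((I_\mu\otimes D)^{-1}X(I_\mu\otimes D)\bigr).
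\]
Then $w(XY)\ge w(X)+w(Y)$ and $w(U^{\pm1})=\pm1/e$. By \eqref{eq:V}, $v(X)\ge w(X)-1+1/e$.
So for integers $k$, the inequality $w(X)\ge k$ implies $v(X)\ge k$.

Let $\av(X)=\frac1e\sum_{i=0}^{e-1}U^iXU^{-i}$. Pass to the basis $I_\mu\otimes V$ and group
the coordinates by the eigenvalues $\zeta^au$ of $U$. In this basis $\av$ deletes the
off-diagonal blocks, so it does not decrease $w$. The map $X\mapsto[h(U),X]$ multiplies the
block $(a,b)$ by $\theta_a-\theta_b$. It is therefore an injective, hence bijective,
$\K$-linear map of $\ker\av$ to itself. By \eqref{eq:branches}, its inverse decreases $w$
by at most $1-1/e$.

Now suppose that $w(Y)\ge1+j/e$ with $j\ge1$. We claim that $B+Y$ is similar modulo $t^2$
to some $B+Y'$ with $w(Y')\ge1+(j+1)/e$. Let $H=I_\mu\otimes\diag(1,0,\dots,0)$. Then
$w(H)=0$, $\av(H)=I/e$ and $v(UH)=1$. Put
\[
E=e\av(Y)H=e\bigl(\av(Y)U^{-1}\bigr)(UH).
\]
Since $w(\av(Y)U^{-1})\ge1$, we have $v(E)\ge2$. Since $\av(Y)$ commutes with $U$, we have
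$\av(E)=\av(Y)$. Thus $Y_0=Y-E$ lies in $\ker\av$, satisfies $w(Y_0)\ge1+j/e$, and agrees
with $Y$ modulo $t^2$.

Solve $[h(U),X]=-Y_0$ with $w(X)\ge(j+1)/e$. Both $I+X$ and its inverse have nonnegative
weight, so their entries lie in $\OO$. Moreover,
\[
(I+X)^{-1}(B+Y_0)(I+X)-B=(I+X)^{-1}\bigl(t[K_0\otimes I_e,X]+Y_0X\bigr),
\]
and the right side has weight at least $1+(j+1)/e$. This proves the claim.

Start with $Y=t\sum_{j\ge1}K_j\otimes\Pi^j$. After $e-1$ steps the remainder has weight at
least $2$, so it vanishes modulo $t^2$.
\end{proof}

\subsection{Dual complex matrices}

\begin{proof}[Proof of Theorem~\ref{thm:main} for DCMs]
Fix a lift $A$. By Lemma~\ref{lem:dichotomy}, $\Lambda(\hat A)$ is not empty and has
finitely many isolated elements.

\emph{Existence.} Let $\theta=h(u)$ be isolated, with index $e$ and projector $P$. Its
branches are also isolated, and $P_a=\sigma^a(P)$ is the projector for $\theta_a$. Define
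\[
P_*=\sum_{a=0}^{e-1}P_a,\qquad
U=\sum_{a=0}^{e-1}\zeta^auP_a,\qquad
K=\sum_{a=0}^{e-1}t^{-1}(A-\theta_aI)P_a .
\]
These matrices are fixed by $\sigma$. By Lemma~\ref{lem:projector} and
\eqref{eq:integral}, their entries lie in $\OO$. They commute with each other and with $A$.
On the direct summand $M=P_*\OO^n$ of $\OO^n$ they satisfy
\[
U^e=tI,\qquad A=h(U)+tK .
\]

Letting $u$ act as $U$ makes $M$ a finitely generated torsion-free module over $\OO[u]$, the
ring of convergent power series in $u$. This ring is a principal ideal domain, so $M$ has a
basis $\vb_1,\dots,\vb_\mu$ over it. In this basis $K$ has a matrix $\sum_jK_ju^j$. The
eigenvalues of $K$ on $M$ have the form $(\lambda_i-\tau(\lambda_i))/t=o(1)$. Hence $K$ is
nilpotent on $M/tM$, and so on $M/uM$. That is, $K_0$ is nilpotent. After a constant change
of basis, $K_0=N_{r_1}\oplus\dots\oplus N_{r_k}$.

The vectors $U^{e-1}\vb_i,\dots,U\vb_i,\vb_i$, for $i=1,\dots,\mu$, form a basis of $M$ over
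$\OO$. In it, $A$ is the first matrix of Lemma~\ref{lem:remove}. So the restriction of $A$
to $M$ defines a DCM similar to $\hat J_{r_1}(\theta)\oplus\dots\oplus\hat J_{r_k}(\theta)$.

The projectors $P_*$ for different sets of branches annihilate each other. Splitting all of
them off gives $\hat A\sim\hat J\oplus\hat W$, where $\hat W$ has a lift $W$ such that
\begin{equation}\label{eq:W}
\Sigma(W)\text{ consists of the elements of $\Sigma(A)$ that are free for }\hat A .
\end{equation}
By Lemma~\ref{lem:block}, $\Lambda(\hat J)$ is the set of isolated eigenvalues. So
$\Lambda(\hat W)$ contains all the free ones. An isolated eigenvalue of $\hat A$ in
$\Lambda(\hat W)$ would be isolated for $\hat W$. It would then lie in $\Sigma(W)$ by
Lemma~\ref{lem:dichotomy}, contrary to \eqref{eq:W}.

\emph{Parts \textup{(ii)} and \textup{(iii)}.} Conjugation by $P_s+tP_d$ carries curves
through $\hat A$ to curves through $\hat P^{-1}\hat A\hat P$. So Lemma~\ref{lem:block} gives
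(iii), and shows that (a) implies (b) and (d). Clearly (b) implies (c). Under (c), the
summand $\hat W$ has no fractional eigenvalue and is therefore absent, which gives (a). Under
(d), formula \eqref{eq:curve} shows that every fractional eigenvalue lies in $\Sigma(A)$,
which gives (b).

\emph{Uniqueness.} We first show that a block $\hat J_r(\theta)$ of order $m\ge2$ is
indecomposable. If it were not, its summands would satisfy (b). It would then be similar to
a Jordan matrix with blocks of order at most $m-1$. All eigenvalues of all curves through it
would lie within $O(t^{1+1/(m-1)})$ of the branches of $\theta$. This contradicts the
eigenvalue $\theta+t^{1+1/m}$ found in Lemma~\ref{lem:block}.

Similar blocks have the same branches and the same order, hence the same $r$. In any
decomposition as in (i), the blocks of $\hat J$ are exactly those indecomposable summands
whose eigenvalues are isolated for $\hat A$. The Krull--Schmidt theorem now gives the
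uniqueness of $\hat J$ and $\hat W$.
\end{proof}

\subsection{Dual quaternion matrices}

\begin{proof}[Proof of Theorem~\ref{thm:main} for DQMs]
Apply the preceding construction to $A=\JJ(A_s)+t\JJ(A_d)$. We have $A\Omega=\Omega\bar A$,
and the set of isolated eigenvalues is closed under conjugation. Hence the sum $E$ of all
the projectors $P_*$ satisfies $E\Omega=\Omega\bar E$. Modulo $t^2$, it is the adjoint of an
idempotent DQM that commutes with $\hat A$. The range and kernel of this idempotent are free
over the local ring $\mathbb{DQ}$. So $\hat A\sim\hat A'\oplus\hat W$, where
$\hat C=\JJ(\hat A')$ is similar to the Jordan part of $\JJ(\hat A)$ and $\JJ(\hat W)$ is
similar to the other part.

Since $\hat C$ is similar to its complex conjugate, the blocks $\hat J_r(\theta)$ and
$\hat J_r(\bar\theta)$ occur equally often in it. We show that this number is even when
$\bar\theta$ is a branch $\theta_a$ of $\theta$.

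Write $\theta=\sum c_ju^j$ and $\omega=\exp(\pi\ii a/e)$. Then $\bar c_j=\omega^{2j}c_j$, so
each $\omega^jc_j$ is real. Conjugation by $\diag(1,\omega,\dots,\omega^{e-1})$ turns
$\omega^{-1}\Pi$ into the real matrix obtained from $\Pi$ by replacing $t$ with $(-1)^at$.
Since $h(\Pi)=\sum\omega^jc_j(\omega^{-1}\Pi)^j$, the block $\hat J_r(\theta)$ is similar to
a DCM $\hat B$ with real standard and dual parts.

Let $\mathcal H=\{\hat X:\hat C\hat X=\hat X\hat B\}$. Let $\mathcal H_0$ consist of those
$\hat X\in\mathcal H$ that have no left inverse $\hat Y$ with $\hat Y\hat C=\hat B\hat Y$.
Since $\hat B$ is indecomposable, its commutant is a local ring with residue field $\C$. So,
once $\hat C$ is decomposed into indecomposable summands, $\hat X$ lies in $\mathcal H_0$
exactly when none of its components is an isomorphism. Therefore $\mathcal H_0$ is a
subspace, and $\dim_\C\mathcal H/\mathcal H_0$ is the number of summands similar to
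$\hat B$. The antilinear map $\hat X\mapsto\Omega\overline{\hat X}$ preserves $\mathcal H$
and $\mathcal H_0$, and its square is $-1$. It makes the quotient a quaternion vector space,
so the complex dimension is even.

The blocks of $\hat C$ can thus be arranged as
$\hat J\oplus\overline{\hat J}=\JJ(\hat J)$, and Lemma~\ref{lem:adjoint} gives
$\hat A'\sim\hat J$. Uniqueness follows from the complex case and the same lemma. Parts (ii)
and (iii) follow as before: the adjoint of a curve through $\hat A$ is a curve through
$\JJ(\hat A)$, and \eqref{eq:curve} is valid over the quaternions.
\end{proof}

\section{The scope of the Jordan form}

We show that the Jordan form exists generically and that its existence can be tested
efficiently. We then examine what happens when there is a free eigenvalue.

\subsection{Generic existence and a test}

The first result is in the spirit of Lidskii's theorem \cite{Li}. We give a direct proof.

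\begin{theorem}\label{thm:generic}
Let $A_s$ be any square complex (quaternion) matrix. Then $A_s+A_d\epsilon$ has a Jordan form
for all $A_d$ outside a proper complex (real) algebraic subset.
\end{theorem}
\begin{proof}
Adjoints of quaternion matrices are a real form of $\C^{2n\times2n}$, so no nonzero complex
polynomial vanishes on all of them. It is therefore enough to treat the complex case. Assume
$A_s=\bigoplus_i(\lambda_iI+N_{n_i})$ with $\lambda_i\in\C$. Consider block diagonal matrices
$B=\bigoplus_iB_i$ in which the bottom left entry $b_i$ of each $B_i$ is nonzero. Put
$\hat A_i=\lambda_iI+N_{n_i}+B_i\epsilon$.

With $e=n_i$, we have $D^{-1}(N_e+tB_i)D=u(C+O(u))$, where $C$ has the distinct $e$th roots
of $b_i$ as its eigenvalues. This matrix is diagonalized by a transformation that is bounded
together with its inverse. Also $D^{-1}O(t^2)D=o(t)$. So $\hat A_i$ satisfies condition (d)
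of Theorem~\ref{thm:main}, and $A_s+B\epsilon$ has a Jordan form. The same is true of the
similar matrices $A_s+\Phi\epsilon$, where
\[
\Phi(S,Z,B)=SBS^{-1}+[A_s,Z],
\]
$S$ is invertible and commutes with $A_s$, and $Z$ is arbitrary. By Chevalley's theorem the
image of $\Phi$ is constructible. It contains a nonempty Zariski open set as soon as the
differential of $\Phi$ is onto at one point.

Take the point $(I,0,B)$ with distinct $b_i$. Let $X$ annihilate the image of the
differential under the trace pairing. Varying $B$ shows that the diagonal blocks of $X$
vanish. Varying $Z$ shows that $[A_s,X]=0$. Varying $S$ shows that $[B,X]$ annihilates the
commutant of $A_s$, so $[B,X]=-[A_s,X']$ for some $X'$. Thus $\hat X=X+X'\epsilon$ satisfies
$\hat A_i\hat X_{ij}=\hat X_{ij}\hat A_j$.

Let $i\ne j$. If $\lambda_i\ne\lambda_j$, then $X_{ij}=0$. Otherwise let $k=\max(n_i,n_j)$.
Direct multiplication gives $(\hat A_i-\lambda_iI)^k=T_i\epsilon$ with $T_i$ upper
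triangular. Its diagonal entries equal $b_i$ if $n_i=k$, and $0$ if $n_i<k$. The same holds
for $j$. So $T_iX_{ij}=X_{ij}T_j$, where $T_i$ and $T_j$ have no common eigenvalue, and again
$X_{ij}=0$. Hence $X=0$, and the differential is onto.
\end{proof}

\begin{proposition}
For a DCM or DQM whose real components are rational numbers, the existence of a Jordan form
can be decided in polynomial time.
\end{proposition}
\begin{proof}
Passing to the adjoint, assume that $\hat A$ is a DCM of order $n$, and let $A=A_s+tA_d$.
Substitute the matrix $A+ctI$ into the scalar polynomials $p$ and $Q_{ij}$, and form
\[
F_{ij}(y,c,t)=\det\bigl(y\,p(A+ctI)-t^2Q_{ij}(A+ctI)\bigr)
=\prod_{k=1}^n\bigl(y\,p(\lambda_k+ct)-t^2Q_{ij}(\lambda_k+ct)\bigr).
\]
The coefficient of the lowest power of $t$ is the product of the lowest coefficients of the
factors. It is divisible by $y^n$ exactly when, for every $k$, the polynomial
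$p(\lambda_k+ct)$ in $c$ has smaller order in $t$ than $t^2Q_{ij}(\lambda_k+ct)$. Replacing
$\lambda_k$ by its head shifts $c$ by $o(1)$, which does not change these orders. By
Lemma~\ref{lem:dichotomy}, divisibility for all $i,j$ means that every element of $\Sigma(A)$
is isolated. By \eqref{eq:W}, this means that $\hat W$ is absent. The $F_{ij}$ have three
variables, and their degrees and coefficient lengths are polynomially bounded. So they can be
computed in polynomial time by evaluation and interpolation.
\end{proof}

\subsection{Closures of similarity classes}

The similarity class of a complex matrix has finitely many classes in its closure, and it is
closed exactly when the matrix is diagonalizable. The next theorem shows that these two
properties single out our Jordan matrices among all DCMs. Closures are taken in
$\mathbb{DC}^{n\times n}=\C^{2n^2}$. Since classes are orbits of an algebraic group, their
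Euclidean and Zariski closures agree.

\begin{theorem}\label{thm:closure}
A DCM has a Jordan form if and only if the closure of its similarity class contains finitely
many similarity classes. Its class is closed if and only if it is similar to a direct sum of
blocks $\hat J_1(\theta)$.
\end{theorem}

We need two lemmas.

\begin{lemma}\label{lem:many}
If a DCM $\hat A$ has a free eigenvalue, then $\Sigma(A_s+tA_d+t^2E)$ takes infinitely many
values as $E$ runs over $\C^{n\times n}$.
\end{lemma}
\begin{proof}
Use \eqref{eq:initial} for $A_s+tA_d$ at a free eigenvalue $\theta$, so that
$\beta+2\le\alpha$. Choose $G_{ij}\ne0$. For $E=\eta\,\ve_j\ve_i^\top$, the characteristic
polynomial is $p-\eta t^2Q_{ij}$. For all but at most one $\eta\in\C$, the initial form at
$\theta$ is $t^{\beta+2}(f_0-\eta G_{ij})$. Here $f_0=f$ if $\beta+2=\alpha$, and $f_0=0$
otherwise. These forms are distinct, and \eqref{eq:determine} applies.
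\end{proof}

\begin{lemma}\label{lem:degenerate}
For every lift $A$ of a DCM $\hat A$, the closure of the class of $\hat A$ contains a Jordan
matrix $\hat J$ with $\Sigma(J)=\Sigma(A)$.
\end{lemma}
\begin{proof}
We use induction on $n$. Suppose that $A$ has a nonzero proper invariant subspace in $\K^n$.
Its intersection with $\OO^n$ is a direct summand, so $A$ is similar over $\OO$ to a block
triangular matrix. Constant diagonal similarities make the off-diagonal block tend to zero,
and the induction hypothesis applies to the diagonal blocks.

Otherwise the characteristic polynomial is irreducible over $\K$. We may then identify $\K^n$
with $\K(u)$, where $u=t^{1/n}$, and $A$ with multiplication by an eigenvalue
$\lambda=g(u)\in L=\OO[u]$. After scaling, $\OO^n$ becomes an $\OO$-module $M$ with
$t^kL\subset M\subset L$ for some $k$. Let $j=\dim_\C L/M$, and put
\[
M(\eta)=\exp(\eta u)M\qquad(\eta\in\C).
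\]
Multiplication by $\lambda$ on $M(\eta)$ is similar over $\OO$ to $A$.

Since $u$ is nilpotent on $L/t^kL$, the Pl\"ucker coordinates of the subspace $M(\eta)/t^kL$
are polynomials in $\eta$. So this subspace has a limit in the Grassmannian as
$\eta\to\infty$. Shifting $\eta$ does not change the limit. Hence the limit is invariant
under every $\exp(\eta'u)$, and therefore under $u$. As it has codimension $j$, it equals
$u^jL/t^kL$.

We can thus choose $n$ polynomials in $u$ of bounded degree that lie in $M(\eta)$ and tend to
$u^{j+n-1},\dots,u^j$. Their coordinate matrix $B(\eta)$ in the basis $u^{n-1},\dots,1$ tends
coefficientwise to $\Pi^j$. Since $M(\eta)$ has codimension $j$, the determinant of $B(\eta)$
is divisible by $t^j$, and its coefficient of $t^j$ tends to $\pm1$. For large $\eta$ the
chosen polynomials are therefore a basis of $M(\eta)$. So $B(\eta)^{-1}g(\Pi)B(\eta)$ is
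similar over $\OO$ to $A$. By Cramer's rule, its Taylor coefficients tend to those of
$g(\Pi)$.

The DCM with lift $g(\Pi)$ thus lies in the closure. By \eqref{eq:V},
\[
V^{-1}\bigl(g(\Pi)+O(t^2)\bigr)V=\diag\bigl(\lambda,\sigma(\lambda),\dots,
\sigma^{n-1}(\lambda)\bigr)+o(t).
\]
By Theorem~\ref{thm:main}, this DCM is similar to a Jordan matrix with $\Sigma(J)=\Sigma(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
If $\hat A$ has no Jordan form, then it has a free eigenvalue. By the two lemmas, the closure
of its class contains infinitely many pairwise nonsimilar Jordan matrices.

Conversely, let $\hat A_k\sim\hat J$ and $\hat A_k\to\hat B$. Fix $E\in\C^{n\times n}$ and a
head $\theta$. By Theorem~\ref{thm:main}(iii) and \eqref{eq:determine}, every lift
$A_{ks}+tA_{kd}+t^2E$ has the same initial form at $\theta$ as $J$. Their characteristic
polynomials, evaluated at $\theta+ct$, converge coefficientwise. So $B_s+tB_d+t^2E$ also has
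this initial form. Hence $\Sigma(B_s+tB_d+t^2E)=\Sigma(J)$ for every $E$. By
Lemma~\ref{lem:many}, $\hat B$ has a Jordan form $\hat J'$, and $\Sigma(J')=\Sigma(J)$. There
are only finitely many such Jordan matrices.

A closed class contains a Jordan matrix, by Lemma~\ref{lem:degenerate}. Diagonal similarities
make $\hat J_r(\theta)$ tend to $I_r\otimes\hat J_1(\theta)$, so uniqueness forces $r=1$ in
every block. Conversely, suppose that all blocks of $\hat J$ have $r=1$. Like every orbit
closure of an algebraic group, the closure of its class contains a closed class. By what we
have shown, this is the class of a Jordan matrix $\hat J'$ with $r=1$ in every block and
$\Sigma(J')=\Sigma(J)$. Hence $\hat J'\sim\hat J$.
\end{proof}

\subsection{The free part contains the matrix pair problem}

The following is a version of Nagornyi's result \cite{Na} in which all eigenvalues are free.

\begin{proposition}
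For $X,Y\in\C^{k\times k}$ with $Y$ invertible, all fractional eigenvalues of the DCM
\[
\hat W(X,Y)=\begin{pmatrix}0&I&0&0\\X\epsilon&0&I&0\\0&0&0&Y\epsilon\\
I\epsilon&0&0&0\end{pmatrix}
\]
are free. Moreover, $\hat W(X,Y)\sim\hat W(X',Y')$ if and only if the pairs $(X,Y)$ and
$(X',Y')$ are simultaneously similar.
\end{proposition}
\begin{proof}
Conjugation by $\diag(I,t^{1/2}I,tI,t^{1/2}I)$ turns $W_s+tW_d$ into $t^{1/2}$ times a
constant invertible matrix. An isolated eigenvalue would thus equal $c\epsilon^{1/2}$ with
$c\ne0$. Its block would contribute ordinary Jordan blocks of order $2$ to $W_s$. But $W_s$
has only blocks of orders $3$ and $1$.

Similar pairs clearly give similar matrices. Conversely, write $\hat W=\hat W(X,Y)$ and
$\hat W'=\hat W(X',Y')$, and let $\hat P\hat W=\hat W'\hat P$ with $\hat P$ invertible. Then
$P_s$ commutes with $W_s$, so
\[
P_s=\begin{pmatrix}S&S_1&S_2&S_3\\0&S&S_1&0\\0&0&S&0\\0&0&S_4&T\end{pmatrix}
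\]
with $S$ invertible. The matrix $Z=P_sW_d-W_d'P_s$ equals $[W_s,P_d]$. Hence
$Z_{41}=Z_{34}=Z_{21}+Z_{32}=0$. These equations read $T=S$, $SY=Y'T$ and $SX=X'S$.
\end{proof}

\section{A block power method for fractional eigenvalues}

Algorithm~\ref{alg} combines classical subspace iteration \cite{Wi} with Newton--Puiseux
steps that use a decreasing threshold. It needs a gap in the spectrum of $A_s$, but no
assumption on Jordan blocks or on $A_d$. Each iteration costs $O(n^2b)$ operations, where $b$
is the block size. The remaining steps do not depend on $n$, and they involve roots of
polynomials of degree at most $2b$. We assume that arithmetic and root finding are exact.

\begin{algorithm}[ht]
\caption{Block power method for dominant fractional eigenvalues.}\label{alg}
\begin{algorithmic}[1]
\Require $\hat A\in\mathbb{DQ}^{n\times n}$, matrices $X_0,Z\in\mathbb Q^{n\times b}$, and the
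number of iterations $k$.
\State $\hat X_0=X_0$.
\For{$i=1,\dots,k$}
\State $\hat Y=\hat A\hat X_{i-1}$,\quad $\hat B_i=Z^*\hat Y$,\quad
$\hat X_i=\hat Y\hat B_i^{-1}$.
\EndFor
\State $p_k(z)=\det\bigl(zI-\JJ(B_{ks})-t\JJ(B_{kd})\bigr)$,\quad $\Sigma_k=\{0\}$.
\For{each fraction $\nu\in[0,1]$ with denominator at most $2b$, in increasing order}
\For{each $\phi$ in $\Sigma_k$ at the start of this pass}
\State Expand $p_k(\phi+ct^\nu)$ in $c$ and $t$. Delete coefficients of modulus below $1/k$.
\State Let $f(c)$ be the coefficient of the lowest remaining power of $t$ ($f=1$ if none).
\State Group the roots of $f$ by joining those at distance below $1/k$.
\State Replace $\phi$ by the elements $\phi+\gamma t^\nu$, with $\gamma$ running over the
group means.
\EndFor
\EndFor
\Ensure $\Sigma_k$, with the group sizes of the last pass as multiplicities.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:power}
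Let $\lambda_{1s},\dots,\lambda_{ns}$ be the standard eigenvalues of $A_s$, repeated by
algebraic multiplicity and ordered by decreasing modulus. Let $1\le b<n$ and $0<\rho<1$, and
suppose that $|\lambda_{b+1,s}|<\rho|\lambda_{bs}|$. For almost all $(X_0,Z)$,
Algorithm~\ref{alg} is well defined, and $\Sigma_k$ converges coefficientwise, with error
$O(\rho^k)$, to a multiset $\Sigma$ of $2b$ fractional eigenvalues of $\hat A$. Their standard
parts are $\lambda_{1s},\bar\lambda_{1s},\dots,\lambda_{bs},\bar\lambda_{bs}$. Every isolated
eigenvalue with one of these standard parts belongs to $\Sigma$.
\end{theorem}
\begin{proof}
The Jordan-like form \cite[Theorem~3.3]{YQC} states that $\hat A$ is similar to a block
diagonal DQM with one block for each distinct standard eigenvalue of $A_s$. Grouping the
blocks, write
\[
\hat A=\hat U_1\hat A_1\hat V_1+\hat U_2\hat A_2\hat V_2,\qquad
\begin{pmatrix}\hat V_1\\ \hat V_2\end{pmatrix}=(\hat U_1\ \ \hat U_2)^{-1},
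\]
where $\hat A_1$ has order $b$ and carries $\lambda_{1s},\dots,\lambda_{bs}$. Each of the
matrices $V_{1s}X_0$, $Z^*U_{1s}$ and $Z^*A_s^kX_0$ is invertible when $X_0=U_{1s}$ and
$Z^*=V_{1s}$. So all of them are invertible outside a countable union of proper algebraic
sets. For such $(X_0,Z)$, induction gives
\begin{gather*}
\hat X_k=\hat A^kX_0(Z^*\hat A^kX_0)^{-1}
=(\hat U_1+\hat E_k)(Z^*\hat U_1+Z^*\hat E_k)^{-1},\\
\hat E_k=\hat U_2\hat A_2^k\hat V_2X_0(\hat V_1X_0)^{-1}\hat A_1^{-k}.
\end{gather*}
A dual matrix acts as a block triangular matrix with two copies of its standard part on the
diagonal. Hence both parts of $\hat E_k$ are $O(\rho^k)$, and
$\hat B_k=\hat B+O(\rho^k)$ with $\hat B=(Z^*\hat U_1)\hat A_1(Z^*\hat U_1)^{-1}$.

Let $C=\JJ(B_s)+t\JJ(B_d)$ and $\Sigma=\Sigma(C)$. Since $\hat B\sim\hat A_1$,
Lemma~\ref{lem:dichotomy} shows that $\Sigma$ has the stated spectral properties. Every
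exponent that occurs in $\Sigma$ has denominator at most $2b$.

It remains to prove convergence. Let $p$ be the characteristic polynomial of $C$. Let $\phi$
be the part of an eigenvalue of $C$ with exponents below $\nu$. Factoring $p$ shows that the
lowest coefficient $f(c)$ of $p(\phi+ct^\nu)$ is a nonzero multiple of $\prod(c-c_i)$, where
the product runs over the eigenvalues $\phi+c_it^\nu+o(t^\nu)$.

Suppose that the algorithm holds $\phi$ with error $O(\rho^k)$, as it does at $\nu=0$. The
expansion it computes involves a fixed finite set of monomials, and each coefficient has
error $O(\rho^k)$. For large $k$, the threshold deletes exactly the coefficients whose limit
is zero. So the computed polynomial has the degree of $f$ and error $O(\rho^k)$. Its roots
have error $O(\rho^{k/(2b)})=o(1/k)$, so the groups eventually correspond to the distinct
roots of $f$. By the argument principle, the mean of a group is an analytic function of the
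coefficients, and so it has error $O(\rho^k)$. Induction over the finitely many values of
$\nu$ completes the proof.
\end{proof}

If $\hat A$ has a Jordan form, then $\Sigma$ contains all its fractional eigenvalues with
these standard parts, including all ordinary dual complex ones.

\section{Examples}

\begin{example}
Qi and Cui \cite{QC} observed that
$\left(\begin{smallmatrix}1&1\\ \epsilon&1\end{smallmatrix}\right)$ has no dual complex
eigenvalue. It is the Jordan block $\hat J_1(1+\epsilon^{1/2})$. In contrast,
$\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ has the free eigenvalues
$1+c\epsilon$, with eigenvectors $(1,c\epsilon)^\top$. Its lifts
$\left(\begin{smallmatrix}1&1\\c^2t^2&1\end{smallmatrix}\right)$ have eigenvalues $1\pm ct$.
By Lemma~\ref{lem:degenerate}, the closure of its class contains
$\diag(1+c\epsilon,1-c\epsilon)$ for every $c$.
\end{example}

\begin{example}
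The matrix
\[
\begin{pmatrix}0&1&0&0&0\\0&0&1&0&0\\0&0&0&\epsilon&0\\0&0&0&0&1\\
\epsilon&0&0&0&0\end{pmatrix}
\]
is Wilkinson's example of a perturbation that is not generic in Lidskii's sense
\cite{Wi,MBO}. Its characteristic polynomial over $\mathbb{DC}$ is $z^5$, the same as that of
the zero matrix. It is permutation similar to $\hat J_1(\epsilon^{2/5})$. So every curve
through it has the eigenvalues $\zeta^at^{2/5}+O(t^{6/5})$, with $\zeta=\exp(2\pi\ii/5)$, and
the exponent $6/5$ is sharp.
\end{example}

\begin{example}
Consider three agents with the arcs $(1,2)$, $(2,3)$, $(3,1)$ and $(1,3)$. Give the first
three arcs the weight $1$, and the last the unit dual quaternion $1+\ii\epsilon$, which is a
translation. The Laplacian matrix is
\[
\hat L=\begin{pmatrix}2&-1&-1-\ii\epsilon\\0&1&-1\\-1&0&1\end{pmatrix},\qquad
\det(zI-L_s-tL_d)=z(z-2)^2-\ii t(z-1).
\]
The roots have heads $2\pm\frac{1+\ii}2t^{1/2}+\frac{\ii}8t$ and $-\frac{\ii}4t$. The
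eigenvalue $2$ of $L_s$ has one Jordan block of order two. Since it splits at order
$t^{1/2}$, the corresponding block of the Jordan-like form has a nonzero bottom left dual
entry. As in the proof of Theorem~\ref{thm:generic}, a Jordan form exists, and
\[
\hat L\sim\hat J_1\Bigl(2+\frac{1+\ii}2\epsilon^{1/2}+\frac{\ii}8\epsilon\Bigr)
\oplus\hat J_1\Bigl(-\frac{\ii}4\epsilon\Bigr).
\]
Thus $\hat L$ has no dual quaternion eigenvalue with standard part $2$, and the convergence
theorem of \cite{YQC} does not apply. Theorem~\ref{thm:power} applies with $b=2$.
\end{example}

\section{Conclusion}

Once fractional powers of $\epsilon$ are admitted, every square DCM or DQM has an eigenvalue,
and it has a Jordan canonical form exactly when these eigenvalues are finite in number. In
general a unique Jordan part splits off, and the classification of what remains contains the
matrix pair problem. Given a spectral gap in the standard part, a block power method converges
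linearly to dominant fractional eigenvalues in exact arithmetic.

We have not studied rounding errors, and the Jordan structure is discontinuous in the data, as
it is for complex matrices. A finite-precision analysis of Algorithm~\ref{alg} remains open.
It would also be useful to know which unit dual quaternion directed graphs have Laplacian
matrices with free eigenvalues.

\end{document}
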